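\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\act}{\phi}
\newcommand{\dist}{\mathrm{Dist}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Which sets are basins of attraction of width bounded autoencoders?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \cite{BD}, necessary conditions are derived for the basins of attraction of autoencoders whose width does not exceed the input dimension $n$. We determine which polyhedral sets actually occur when the activation function is monotonic and surjective and the weight matrices are invertible. Finitely many disjoint open polyhedral sets are basins of attractive points if and only if each is connected. They are basins of Lyapunov stable attractive points if and only if each is diffeomorphic to $\R^n$. Leaky ReLU suffices in both cases. We also show that the nearest neighbor rule needs no extra width. For any $N$ points in $\R^n$ we construct a leaky ReLU autoencoder of width $n$ and depth $O(N^4)$ whose basins are exactly the Voronoi cells, with a polynomial bound on the retrieval time. Its hidden layers have the smallest possible width.
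\end{abstract}

\section{Introduction}

An associative memory stores patterns as attractors of an iteration, so that running the iteration repairs a corrupted pattern. Hopfield networks are the classical model \cite{Hop,Ram}. Radhakrishnan, Belkin and Uhler \cite{RBU} observed that autoencoders trained to zero loss behave in the same way. What such a memory computes is described by its basins of attraction. The authors of \cite{RBU} asked about the geometry of these sets and conjectured that in high dimension they are closely related to the Voronoi cells of the data.

Beise and Dias Da Cruz \cite{BD} took up this question for autoencoders on $\R^n$ of width at most $n$ with a continuous, monotonically increasing activation function. They state three properties.
\begin{itemize}
\item[(P1)] If some weight matrix has rank less than $n$, then all components of a basin are unbounded.
\item[(P2)] The complement of a basin has no bounded component.
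\item[(P3)] If the activation function is surjective and all weight matrices are invertible, then every basin is path-connected.
\end{itemize}
These are necessary conditions. They leave open which sets do occur, and in particular whether a narrow autoencoder can follow the nearest neighbor rule.

Related work on width $n$ is mainly of two kinds. There are obstructions concerning level sets, decision regions and linking numbers \cite{HS,Joh,NMH,BDS,RL}, and there are theorems on the approximation of flows and diffeomorphisms on compact sets by leaky ReLU networks \cite{DLJC,Hwa}. Approximation does not allow one to prescribe a basin, since an arbitrarily small error can move the boundary or create new attractors. Without a width bound this difficulty disappears, because every continuous piecewise linear map is a network \cite{ABMM}. Voronoi cells are also known to arise in a limit, both for dense Hopfield networks \cite{KHRP} and for certain wide ReLU networks \cite{RVN}. We are not aware of an earlier result that realizes general prescribed basins exactly at width $n$.

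Our contributions are the following.
\begin{itemize}
\item Theorem \ref{thm:main}(a) is a converse of (P3). Every finite family of disjoint, connected, open polyhedral sets is exactly the family of basins of a leaky ReLU autoencoder of width $n$.
\item Theorem \ref{thm:main}(b) gives the answer for Lyapunov stable attractive points. Here the necessary and sufficient condition is that each set is diffeomorphic to $\R^n$.
\item Example \ref{ex:hole} shows that (P2) requires stability, which is not part of the definition of an attractive point in \cite{BD,RBU}.
\item Theorem \ref{thm:voronoi} realizes the Voronoi cells of any $N$ points exactly. The hidden layers have minimal width, the depth is $O(N^4)$ independently of the dimension and of the position of the points, and the number of iterations needed for retrieval is bounded explicitly.
\end{itemize}
The main tool is Lemma \ref{lem:push}. It provides a network of width $n$ and depth $O(m^2)$ that moves every point of a convex polyhedron with $m$ facets in a given direction and fixes all other points.

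\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm, $U_\varepsilon(x)$ for the open ball, $U_\varepsilon=U_\varepsilon(0)$, $\dist$ for the Euclidean distance, and $t_+=\max\{t,0\}$. An \textbf{open convex polyhedron} is an intersection of finitely many (at least one) open half-spaces. An \textbf{open polyhedral set} is a finite union of open convex polyhedra. Such sets may be unbounded. Their class is closed under finite unions, finite intersections and removal of closed cubes.

An \textbf{autoencoder} of depth $L$ is a map
\[
F=A_L\circ\act\circ A_{L-1}\circ\dots\circ\act\circ A_1:\R^n\to\R^n,\qquad A_j(x)=W_jx+b_j,
\]
where $W_j\in\R^{n_j\times n_{j-1}}$, $n_0=n_L=n$, and the activation function $\act$ acts on each coordinate. Its width is $\max_j n_j$. We call $F$ \textbf{nondegenerate} if it satisfies the hypotheses of (P3), that is, $\act$ is monotonically increasing and surjective and all $W_j$ are invertible $n\times n$ matrices.

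Fix any slope $\alpha\in(0,1)$. Let $\G_n$ be the set of nondegenerate autoencoders with the leaky ReLU activation $\act_\alpha(t)=\max\{t,\alpha t\}$. Since
\begin{equation}\label{eq:inverse}
\act_\alpha^{-1}(t)=-\alpha^{-1}\act_\alpha(-t),
\end{equation}
$\G_n$ is a group of homeomorphisms of $\R^n$. Inversion preserves depth, and depth is subadditive under composition. Constants in depth estimates depend only on $\alpha$.

\begin{definition}
As in \cite{BD,RBU}, a point $x^*$ is \textbf{attractive} if $F^k(x)\to x^*$ for all $x$ in a neighborhood of $x^*$. Its \textbf{basin of attraction} is the open set $B(x^*)=\{x:F^k(x)\to x^*\}$. The point is \textbf{stable} if for every $\varepsilon>0$ it has a neighborhood whose images under all $F^k$, $k\ge 0$, lie in $U_\varepsilon(x^*)$.
\end{definition}

If $x^*$ is attractive and stable, a covering argument shows that $F^k\to x^*$ uniformly on compact subsets of $B(x^*)$.

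\section{Characterization of basins of attraction}

\begin{theorem}\label{thm:main}
Let $B_1,\dots,B_N\subset\R^n$ be pairwise disjoint open polyhedral sets and let $x_i^*\in B_i$.
\begin{itemize}
\item[(a)] There is a nondegenerate autoencoder for which each $x_i^*$ is attractive with $B(x_i^*)=B_i$ if and only if each $B_i$ is connected.
\item[(b)] There is a nondegenerate autoencoder for which each $x_i^*$ is attractive and stable with $B(x_i^*)=B_i$ if and only if each $B_i$ is diffeomorphic to $\R^n$.
\end{itemize}
In both cases the autoencoder can be chosen in $\G_n$, equal to the identity outside $B_1\cup\dots\cup B_N$, and without further attractive points.
\end{theorem}

There is no condition on the relative position of the sets. They may share boundaries, and their closures may fill $\R^n$.

Necessity in (a) is (P3), proved in \cite{BD}. Necessity in (b) is the analogue of Wilson's theorem for flows \cite{Wil} and is proved in Lemma \ref{lem:necessary}. The substance of the theorem is sufficiency, and for this it is enough to treat a single set. Indeed, suppose that $F_i\in\G_n$ is the identity outside $B_i$ and attracts $B_i$ to $x_i^*$. Then $F_1\circ\dots\circ F_N$ agrees with $F_i$ on $B_i$. Every point is either fixed or attracted by some $x_i^*$, so no other point is attractive.

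\subsection{Networks supported on a polyhedron}

Let $C$ be an open convex polyhedron and $v\ne0$. A \textbf{push} on $(C,v)$ is a homeomorphism $h(x)=x+\tau(x)v$ of $\R^n$ with $\tau>0$ on $C$ and $\tau=0$ elsewhere. A push maps $C$ onto itself. Hence for $x\in C$ the whole segment from $x$ to $h(x)$ lies in $C$.

\begin{lemma}\label{lem:push}
Let $C=\{s_1>0,\dots,s_m>0\}$ with affine functions $s_j$, and let $v$ be a unit vector along which no $s_j$ is constant. Then $\G_n$ contains a push on $(C,v)$ of depth $O(m^2)$ with
\[
\tau(x)\ge\tfrac12\dist(x,\R^n\setminus C).
\]
\end{lemma}

There is no spare neuron in which to store $\min_j s_j$. We get around this by writing a maximum of affine functions as a minimum of sums of ReLUs. Composition of networks then takes care of the minimum, and a commutator intersects two supports. Using commutators in this way is a classical idea \cite{And,Bar}, and elementary leaky ReLU identities like those in the first step below are standard, see e.g.\ \cite{DLJC}.

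\begin{proof}
Use orthonormal coordinates $x=(x',y)\in\R^{n-1}\times\R$ in which $v$ is the last basis vector.

\emph{Step 1: kinks and shears.} We have $\alpha^{-2}\act_\alpha(\act_\alpha(t))=\max\{t,\alpha^{-2}t\}$, while $-\alpha^{-1}\act_\alpha(-\act_\alpha(t))=t$ by \eqref{eq:inverse}. So two hidden layers can apply $t\mapsto\max\{t,\alpha^{-2}t\}$ to one coordinate and leave the others unchanged. Let $\lambda$ be the smallest power of $\alpha^{-2}$ that is at least $4$. By repetition, the application of $\kappa(t)=\max\{t,\lambda t\}$ to one coordinate belongs to $\G_n$ and has depth $O(1)$.

For every affine function $\ell$, the shear $(x',y)\mapsto(x',y+\ell(x')_+)$ also belongs to $\G_n$ and has depth $O(1)$. This is clear for constant $\ell$. Otherwise take $\ell$ as first coordinate, apply $\kappa$ to it, add $\kappa(\ell)/(\lambda-1)$ to $y$, restore the first coordinate with $\kappa^{-1}$, and subtract $\ell/(\lambda-1)$ from $y$. The result is the shear because $\kappa(t)-t=(\lambda-1)t_+$.

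\emph{Step 2: one side of $C$.} By the assumption on $v$,
\[
C=\{(x',y):a(x')<y<b(x')\},\qquad a=\max_i a_i,\quad b=\min_i b_i,
\]
with altogether $m$ affine functions $a_i,b_i$. An empty family gives $a=-\infty$ or $b=+\infty$. Suppose that $a$ is finite and put
\[
c_j=a_j+\sum_i(a_i-a_j)_+ .
\]
Then $c_j\ge a$, with equality wherever $a_j=a$. Thus $a=\min_jc_j$. By Step 1, the map
\[
K_j(x',y)=\bigl(x',\,c_j(x')+\kappa(y-c_j(x'))\bigr)
\]
lies in $\G_n$ and has depth $O(m)$. Let $f$ be the composition of all $K_j$, which has depth $O(m^2)$.

From now on fix $x'$ and regard all maps as increasing homeomorphisms of the $y$-axis. Each $K_j$ fixes $(-\infty,a]$ pointwise and satisfies $K_j(y)\ge y$, and one of them has $c_j=a$. Hence
\begin{equation}\label{eq:f}
f(y)=y\quad(y\le a),\qquad f(y)\ge a+\lambda(y-a)\quad(y\ge a).
\end{equation}
If $b$ is finite, reflection gives in the same way a map $g\in\G_n$ of depth $O(m^2)$ with
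\begin{equation}\label{eq:g}
g(y)=y\quad(y\ge b),\qquad g(y)\le b-\lambda(b-y)\quad(y\le b).
\end{equation}
In particular $g^{-1}(y)\ge b-(b-y)/\lambda$ for $y\le b$.

\emph{Step 3: both sides.} If $b=+\infty$ take $h=f$, and if $a=-\infty$ take $h=g^{-1}$. Otherwise let
\[
h=g^{-1}\circ f^{-1}\circ g\circ f .
\]
If $y\le a$, then $f$ fixes $y$ and $g(y)\le y$, so $h(y)=y$. If $y\ge b$, then $g$ fixes $y$ and $f(y)\ge y$, so again $h(y)=y$. For $a<y<b$ there are three cases.
\begin{itemize}
\item If $f(y)\ge b$, then $h(y)=g^{-1}(y)\ge y+\frac34(b-y)$.
\item If $g(f(y))\le a$, then $h(y)=f(y)\ge y+3(y-a)$.
\item If $f(y)<b$ and $g(f(y))>a$, then $y<a+\frac14(b-a)$ by \eqref{eq:f}, and $h(y)>g^{-1}(a)\ge b-\frac14(b-a)$ by \eqref{eq:g}.
\end{itemize}
In each case $h(y)-y\ge\frac12\min\{y-a,b-y\}\ge\frac12\dist(x,\R^n\setminus C)$.
\end{proof}

A composition $F$ of finitely many pushes is called a \textbf{sweep}. When $F$ is iterated on a point $x$, the pushes are applied cyclically and produce points $x=z_0,z_1,z_2,\dots$. Joining consecutive points gives the \textbf{path} of $x$. Each nontrivial segment of the path lies in one of the polyhedra and has the associated direction. A point in the union of the polyhedra is moved by at least one push of the sweep. All other points are fixed.

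Let $\Lambda$ be a real function. We call $(O,v)$ a \textbf{descent pair} for $\Lambda$ if $O$ is an open polyhedral subset of its domain and there is $c>0$ such that
\[
\Lambda(x+tw)\le\Lambda(x)-ct
\]
whenever $t>0$, $\norm{w-v}<c$ and the segment from $x$ to $x+tw$ lies in $O$. Every noncritical point of a smooth function lies in a small open cube that is part of a descent pair.

\begin{lemma}\label{lem:sweep}
Given finitely many descent pairs $(O_i,v_i)$ for $\Lambda$, there is a sweep in $\G_n$ whose polyhedra have union $\bigcup_iO_i$ and along whose paths $\Lambda$ is strictly decreasing.
\end{lemma}

\begin{proof}
Write each $O_i$ as a finite union of open convex polyhedra. Choose $w_i$ close to $v_i$ and parallel to none of their defining hyperplanes, and apply Lemma \ref{lem:push}.
\end{proof}

The next lemma shows that finitely many pushes can drive all points of a polyhedral set away from its boundary and from infinity.

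\begin{lemma}\label{lem:barrier}
Let $B\neq\emptyset$ be an open polyhedral set. There are a locally Lipschitz function $V:B\to(0,\infty)$ with compact sublevel sets, a compact set $K\subset B$, and finitely many descent pairs for $V$ whose sets cover $B\setminus K$.
\end{lemma}

\begin{proof}
Write $B=\bigcup_i\bigcap_j\{s_{ij}>0\}$ and put
\[
g=\min\bigl\{1,(\max_i\min_js_{ij})_+\bigr\},\qquad q(x)=\norm{x}_1,\qquad V=q+1/g .
\]
Then $B=\{g>0\}$, and the sublevel sets of $V$ in $B$ are compact.

Choose a finite hyperplane arrangement such that $g$ and $q$ are affine on the closure of each of its relatively open faces. For a face $\sigma$, let $\St(\sigma)$ be the intersection of those open half-spaces of the arrangement that contain $\sigma$. Every full-dimensional face in $\St(\sigma)$ has $\sigma$ in its closure. So if $v$ is parallel to $\sigma$, the slopes of $g$ and $q$ in direction $v$ on each of these faces equal their slopes on $\sigma$. Consequently, throughout $\St(\sigma)$, the one-sided derivatives $\partial_wg$ and $\partial_wq$ differ from those slopes by $O(\norm{w-v})$.

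Let $\delta\in(0,1)$ be smaller than every positive value that $g$ takes on a face where it is constant. We use two kinds of pairs.

If $g$ is not constant on $\sigma$, choose $v$ parallel to $\sigma$ with $\partial_vg=1$. On $O=\St(\sigma)\cap\{0<g<\delta\}$ and for $w$ near $v$ we have $\partial_wV\le|\partial_vq|+1-1/(2\delta^2)$. After decreasing $\delta$, this is at most $-1$ for all such faces.

If $\sigma$ is unbounded, it contains a ray with a direction $u$, $\norm{u}_1=1$. Put $v=-u$. Since $g$ is bounded and $g,q$ are affine along the ray, $\partial_vg=0$ and $\partial_vq=-1$ on $\sigma$. On $O=\St(\sigma)\cap\{g>\delta/2\}$ we thus have $\partial_wV\le-1/2$ for $w$ near $v$.

All these sets $O$ are open polyhedral. Those of the first kind cover $\{0<g<\delta\}$, by the choice of $\delta$. Any point of $B$ that remains uncovered lies in $\{g\ge\delta\}$ and in a bounded face. We let $K$ be the intersection of $\{g\ge\delta\}$ with the union of the closures of the bounded faces.
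\end{proof}

\subsection{Stable attractive points}

We use the theorem of Brown and Stallings: if every compact subset of a smooth manifold lies in an open subset diffeomorphic to $\R^n$, then the manifold is diffeomorphic to $\R^n$. See \cite{Mil}, and \cite{Bro} for the topological version.

\begin{lemma}\label{lem:necessary}
Let $F$ be an autoencoder of width at most $n$ with a continuous, monotonically increasing activation function, and let $x^*$ be attractive and stable. If $F$ is nondegenerate or $B(x^*)$ is bounded, then $B(x^*)$ is diffeomorphic to $\R^n$.
\end{lemma}

\begin{proof}
Pad the weight matrices with zeros to size $n\times n$ and perturb them to be invertible. Mollify $\act$ and add a small positive multiple of the identity. This shows that $F$, and hence every $F^k$, is a locally uniform limit of diffeomorphisms of $\R^n$.

Let $K\subset B(x^*)$ be compact and nonempty. Choose $\varepsilon$ with $\overline{U_{2\varepsilon}(x^*)}\subset B(x^*)$ and $k$ with $F^k(K)\subset U_{\varepsilon/2}(x^*)$. The set $A=(F^k)^{-1}(\overline{U_{2\varepsilon}(x^*)})$ satisfies $K\subset A\subset B(x^*)$. It is bounded under either hypothesis, since nondegenerate autoencoders are proper maps. Let $Q$ be a closed ball containing $A$ in its interior, and let $H$ be a diffeomorphism of $\R^n$ with $\norm{H-F^k}<\varepsilon/2$ on $Q$.

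The set $D=H^{-1}(U_\varepsilon(x^*))$ is diffeomorphic to $\R^n$ and contains $K$. Moreover $D\cap Q\subset A$, so $D$ misses $\partial Q$. Being connected, $D$ lies in $Q$ and hence in $A\subset B(x^*)$. The theorem of Brown and Stallings applies.
\end{proof}

Thus, for bounded sets, Theorem \ref{thm:main}(b) remains true if all autoencoders considered in \cite{BD} are admitted, whatever the ranks of the weights and whether or not the activation is surjective.

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Necessity is Lemma \ref{lem:necessary}. For sufficiency let $B$ be open polyhedral and diffeomorphic to $\R^n$, and assume $x^*=0\in B$. We use the following consequence of compactness.
\begin{itemize}
\item[$(*)$] Let $\Lambda$ be continuous with compact sublevel sets and let $G$ be continuous, with $\Lambda\circ G\le\Lambda$ everywhere and $\Lambda\circ G<\Lambda$ on $\{a\le\Lambda\le b\}$. Then all large powers of $G$ map $\{\Lambda\le b\}$ into $\{\Lambda\le a\}$.
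\end{itemize}

Take $V$ and $K$ from Lemma \ref{lem:barrier} and a closed cube $Q\subset B$ centered at $0$. Remove $Q$ from the sets of the descent pairs. Lemma \ref{lem:sweep} gives $\Pi\in\G_n$ that is the identity on $Q$ and outside $B$, with $V\circ\Pi\le V$ on $B$ and strict inequality outside $K\cup Q$. Fix $R_0>\max_{K\cup Q}V$.

Let $\theta:B\to\R^n$ be a diffeomorphism with $\theta(0)=0$ and $D\theta(0)=I$, and put $\Psi=\norm{\theta}$. Let $E$ be a sublevel set of $\Psi$ containing $\{V\le R_0\}$. Near the origin, $\nabla\Psi(x)=x/\norm{x}+O(\norm{x})$. So for small $\varepsilon$ the $2n$ sets
\[
\{x:\ \pm x_{k}>\tfrac12\norm{x}_\infty,\ \norm{x}_\infty<\varepsilon\},
\]
with directions $\mp e_k$, are descent pairs for $\Psi$. They cover a punctured neighborhood of $0$. Since $\Psi$ has no critical point in $B\setminus\{0\}$, finitely many small cubes complete them to a cover of $E\setminus\{0\}$. Lemma \ref{lem:sweep} gives $\Gamma\in\G_n$ that fixes $0$ and is the identity outside a compact set $S\subset B$, with $\Psi\circ\Gamma\le\Psi$ on $B$ and strict inequality on $E\setminus\{0\}$.

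Choose $R_1\ge R_0$ with $S\subset\{V\le R_1\}$, and $t_0>0$ with $E_0:=\{\Psi\le t_0\}\subset Q$. By $(*)$ there is $k\geq1$ with
\[
\Pi^k(\{V\le R_1\})\subset\{V\le R_0\},\qquad \Gamma^k(E)\subset E_0 .
\]
Put $F=\Gamma^k\circ\Pi^k$. It is the identity outside $B$ and maps $\{V\le R_1\}$ into $E_0$. On $E_0$ it equals $\Gamma^k$. Hence the neighborhoods $\{\Psi\le t\}$, $0<t\le t_0$, are mapped into themselves, and by $(*)$ all orbits in $E_0$ tend to $0$. So $0$ is attractive and stable.

Finally, $\Gamma$ preserves $\{V\le R_1\}$ and is the identity outside this set. An orbit of $F$ in $B$ that never met $\{V\le R_1\}$ would therefore be an orbit of $\Pi^k$, contradicting $(*)$. Thus $B(0)=B$.
\end{proof}

\subsection{Attractive points without stability}

Attractive points that are not stable are a classical phenomenon \cite{Men,SG}. Orbits may start arbitrarily close to such a point and make a long excursion before they converge to it. We use these excursions to accommodate the topology of $B$. The first step is the familiar device of moving all critical points of a Morse function into a ball. We then shrink that ball to $x^*$.

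\begin{lemma}\label{lem:blowup}
Let $n\ge2$ and let $B$ be a connected open polyhedral set containing $\overline{U_2}$. There is a continuous function $\Lambda$ on $B\setminus\{0\}$ with the following properties.
\begin{itemize}
\item[(i)] Each sublevel set of $\Lambda$ is contained in a compact subset of $B$.
\item[(ii)] The function $(\rho,\omega)\mapsto\Lambda(\rho\omega)$ extends smoothly to $M=[0,2]\times S^{n-1}$, with nowhere vanishing differential. Its restriction to $\{\rho=0\}$ has finitely many critical points, and their values are distinct.
\item[(iii)] Finitely many descent pairs for $\Lambda$ cover $B\setminus U_1$ and avoid $\overline{U_{1/2}}$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $V$, $K$ and the pairs $(O_i,v_i)$ from Lemma \ref{lem:barrier}. Since $B$ is connected, there is a connected open set $\Omega\supset K\cup\overline{U_2}$ with compact closure in $B$. Let $\chi:B\to[0,1]$ be smooth, equal to $1$ near $\overline\Omega$, and supported in a finite union $T\subset B$ of closed cubes. Let $V_\varepsilon$ be the mollification of $V$ at scale $\varepsilon$ plus a linear function of norm at most $\varepsilon$. By Sard's theorem the linear function can be chosen so that $V_\varepsilon$ is a Morse function near $\overline\Omega$. Put
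\[
\Psi=V+\chi\,(V_\varepsilon-V).
\]
This function has compact sublevel sets, and the $(O_i\setminus T,v_i)$ are descent pairs for it. Cover the compact set $T\setminus\Omega$ by finitely many open cubes, each with closure in some $O_i$. Along a segment in such a cube with direction near $v_i$ we have, almost everywhere,
\[
\Psi'=(1-\chi)V'+\chi V_\varepsilon'+(V_\varepsilon-V)\chi'\le-c+o(1)\qquad(\varepsilon\to0)
\]
uniformly, where $c$ is the constant of $(O_i,v_i)$. So for small $\varepsilon$, finitely many descent pairs for $\Psi$ cover $B\setminus\Omega$. In particular $\Psi$ has no critical point on $\partial\Omega$.

The function $\Psi$ has finitely many critical points in $\Omega$. As $\Omega$ is connected, a diffeomorphism $\psi$ with compact support in $\Omega$ moves all of them into $U_1$. Replace $\Psi$ by $\Psi\circ\psi^{-1}$. By a small perturbation supported near the unit sphere, we also make the restriction of $\Psi$ to that sphere a Morse function with distinct critical values, without creating critical points of $\Psi$.

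Let $\beta:[0,\infty)\to[1,\infty)$ be a diffeomorphism with $\beta(\rho)=\rho$ for $\rho\ge2$, and set $\Lambda(\rho\omega)=\Psi(\beta(\rho)\omega)$. Then (i) and (ii) hold. The function $\Lambda$ agrees with the original $\Psi$ outside a finite union $T'$ of closed cubes with $\overline{U_2}\subset T'\subset\Omega$. Removing $T'$ from the descent pairs above gives descent pairs for $\Lambda$ that cover $B\setminus\Omega$. Near the compact set $\overline\Omega\setminus U_1$ the function $\Lambda$ is smooth and has no critical point. Adding finitely many small cubes yields (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Necessity is (P3). Let $B$ be connected and open polyhedral. For $n=1$ it is an interval and part (b) applies. For $n\ge2$, after a translation and a dilation we may assume $x^*=0$ and $\overline{U_2}\subset B$. Take $\Lambda$ from Lemma \ref{lem:blowup}. We give $M$ the product metric and identify $\overline{U_2}\setminus\{0\}$ with $\{\rho>0\}\subset M$.

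\emph{Step 1: the network.} On $M$ let $a=\partial_\rho\Lambda$, and let $Y\perp\omega$ be the gradient of $\Lambda$ with respect to $\omega$. By (ii),
\[
u=-(a\omega+Y):M\to\R^n\setminus\{0\}
\]
is continuous. Let $\delta\in(0,1)$, to be fixed in Step 2. Cover $\overline{U_1}\setminus\{0\}$ by finitely many open convex polyhedra $C\subset U_2\setminus\{0\}$ on each of which $u$ varies by less than $\delta/2$. This is possible because $u$ is uniformly continuous on $M$: use short, thin simplices with a vertex at $0$ near the origin, and small cubes elsewhere. For each $C$ choose $v$ with $\norm{v-u}<\delta$ on $C$ and parallel to none of its defining hyperplanes. Let $F\in\G_n$ be the sweep consisting of pushes on these pairs $(C,v)$ and of the pushes that Lemma \ref{lem:sweep} assigns to (iii). Its polyhedra have union $B\setminus\{0\}$, so $F$ fixes $0$ and all points outside $B$.

\emph{Step 2: choice of $\delta$.} Move along a segment in one of the polyhedra $C$ with velocity $v$. Then $\rho'=\ip{\omega}{v}$ and $\rho\,\omega'=v-\ip{\omega}{v}\omega$. With a constant $A$ independent of $\delta$, the speed in $M$ is at most $A/\rho$, and
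\begin{equation}\label{eq:polar}
|\rho'+a|<\delta,\qquad \rho\Lambda'=\ip{\rho a\omega+Y}{v}\le-e+A\delta,\qquad\text{where } e=\rho a^2+\norm{Y}^2 .
\end{equation}
The zeros of $e$ in $M$ are exactly the critical points $\zeta_1,\dots,\zeta_l$ of $\Lambda|_{\rho=0}$, and $a(\zeta_i)\ne0$. Let $\sigma_i$ be the sign of $a(\zeta_i)$.

Choose $t>0$ so that the closed balls $Z_i\subset M$ of radius $2t$ about the $\zeta_i$ are disjoint, lie in $\{\rho<1/2\}$ and contain no zero of $a$. Let $Z_i'$ be the concentric open balls of radius $t$, and let $2e_0>0$ be the minimum of $e$ outside their union. Put $\mu=te_0/A$. Next choose open neighborhoods $Z_i''\subset Z_i'$ of the $\zeta_i$ so small that the intervals
\[
I_i=\bigl[\inf\nolimits_{Z_i''}\Lambda,\ \sup\nolimits_{Z_i''}\Lambda\bigr]
\]
are pairwise disjoint and shorter than $\mu$. Finally choose $\delta$ so small that $A\delta\le e_0$, that $A\delta<e$ outside $\bigcup_iZ_i''$, and that $\delta<|a|$ on $\bigcup_i Z_i$.

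The pushes coming from (iii) decrease $\Lambda$ and do not act in the $Z_i$. So \eqref{eq:polar} gives the following for every path of $F$ in $B\setminus\{0\}$.
\begin{itemize}
\item[(1)] Outside $\bigcup_iZ_i''$, the function $\Lambda$ is strictly decreasing.
\item[(2)] Inside $Z_i$, the function $\sigma_i\rho$ is strictly decreasing.
\item[(3)] A passage through $Z_i\setminus Z_i'$ from its inner to its outer boundary lowers $\Lambda$ by at least $\mu$.
\end{itemize}
For (3), note that the passage has length at least $t$ in $M$, and that $\Lambda$ drops by at least $e_0/A$ per unit length.

\emph{Step 3: convergence.} Consider the path of a point $x\in B\setminus\{0\}$. By (1), $\Lambda$ cannot cross a level outside $\bigcup_iI_i$ in the upward direction. In particular $\Lambda$ is bounded above on the path, which by (i) stays in a compact subset of $B$.

Suppose that the path visits $Z_i''$ and later leaves $Z_i$. Consider the first such exit and the last moment before it at which the path is in $\overline{Z_i''}$. By (1) and (3), $\Lambda\le\max I_i-\mu<\min I_i$ at the exit. Between this value and $\min I_i$ there is a level outside $\bigcup_jI_j$. So the path never returns to $Z_i''$.

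Consequently, a tail of the path either avoids all $Z_i''$ or stays in one $Z_i$. In the first case put $X=B\setminus(\{0\}\cup\bigcup_iZ_i'')$ and $\Phi=\Lambda$. In the second put $X=Z_i\cap\{\rho>0\}$ and $\Phi=\sigma_i\rho$. In both cases $X$ is closed in $B\setminus\{0\}$, and the continuous function $\Phi$ is strictly decreasing on path segments in $X$.

Assume that the orbit $F^k(x)$ has an accumulation point $y\ne0$. Then $y\in X$, and $\Phi$ converges to $\Phi(y)$ along the tail. The segments traversed in one sweep from $y$ lie in $B\setminus\{0\}$. By continuity of the pushes they are limits of segments of the tail. Hence they lie in $X$, and $\Phi$ is constant on them. But at least one of them is nontrivial, a contradiction. Therefore $F^k(x)\to0$, and $B(0)=B$.
\end{proof}

\begin{example}\label{ex:hole}
The sets $\R^2\setminus[-1,1]^2$ and $(-2,2)^2\setminus[-1,1]^2$ are connected and open polyhedral. By Theorem \ref{thm:main}(a), each is a basin of attraction of a leaky ReLU autoencoder of width two. Their complements have a bounded component, so (P2) does not hold for all attractive points. The proof in \cite{BD} uses that $F^k\to x^*$ uniformly on a compact subset of the basin. This is valid for stable attractive points, in particular for the attractors that are verified in \cite{RBU} through the eigenvalues of the Jacobian.
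\end{example}

\section{Exact nearest neighbor retrieval}

For distinct points $p_1,\dots,p_N\in\R^n$, the open Voronoi cells are
\[
P_i=\{x:\norm{x-p_i}<\norm{x-p_j}\text{ for all }j\ne i\}.
\]
They are convex, so Theorem \ref{thm:main}(b) realizes them as basins. Its proof gives no useful bound on the depth. Treating the faces of the diagram one by one would not help either, since there can be exponentially many in high dimension. The next result avoids this.

\begin{theorem}\label{thm:voronoi}
Let $p_1,\dots,p_N\in\R^n$, $N\ge2$, be distinct. Let $d$ be the dimension of their affine hull, let $r=\frac12\min_{i\ne j}\norm{p_i-p_j}$, and let $R\ge r$. There is a leaky ReLU autoencoder $F$ of depth $O(N^4)$, with hidden layers of width $d$, such that:
\begin{itemize}
\item[(a)] The attractive points of $F$ are exactly $p_1,\dots,p_N$. They are stable, and $B(p_i)=P_i$.
\item[(b)] Let $0<\varepsilon\le R/2$. If $\norm{x-p_i}\le R$ and $\dist(x,\R^n\setminus P_i)\ge\varepsilon$, then $\norm{F^k(x)-p_i}\le\varepsilon$ for all
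\[
k\ge c_0\,d\,\bigl(d+(R/r)^4\bigr)\log(R/\varepsilon),
\]
where $c_0$ is an absolute constant.
\end{itemize}
No autoencoder whose first layer has fewer than $d$ neurons satisfies (a), whatever its depth and activation function.
\end{theorem}

The parameter $R$ affects the weights but not the depth bound, and (a) holds on all of $\R^n$. The proof is prepared by a lemma on a single cell. Near the boundary of the cell we push along the inner normal of an almost nearest facet. The analysis borrows from the relaxation method for linear inequalities \cite{Agm,MS} and from the convergence proof for the perceptron \cite{Nov}.

\begin{lemma}\label{lem:convex}
Let $P=\{s_1>0,\dots,s_m>0\}\subset\R^d$, where the $s_j$ are affine with unit gradients $\nu_j$. Let $p$ satisfy $s_j(p)\ge r>0$ for all $j$, and let $R\ge r$. There is $F\in\G_d$ of depth $O(m^2(m+d))$ that fixes $p$ and all points outside $P$, such that
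\[
\norm{F(x)-p}<\norm{x-p}\quad\text{and}\quad F^k(x)\to p\qquad\text{for all }x\in P\setminus\{p\}.
\]
Moreover, the estimate of Theorem \ref{thm:voronoi}(b) holds for $P$ and $p$.
\end{lemma}

\begin{proof}
\emph{Step 1: the network.} Put $g=\min_js_j$. This function is $1$-Lipschitz and equals $\dist(\cdot,\R^d\setminus P)$ on $P$. Let $\Theta=R/r$. Choose $\eta\in[\frac1{16\Theta},\frac1{8\Theta}]$ with $(1+\eta)\ip{\nu_j}{\nu_k}\ne1$ for all $j,k$, and an orthonormal basis $e_1,\dots,e_d$ with all $\ip{e_k}{\nu_j}\ne0$. Lemma \ref{lem:push} then applies to
\begin{align*}
C_j&=\{0<s_j<r/2,\ \ s_j<(1+\eta)s_k\text{ for all }k\ne j\}&&\text{with direction }\nu_j,\\
D_k^\pm&=\{x:\ g(x)>r/8,\ \ \pm\ip{e_k}{p-x}>0\}&&\text{with direction }\pm e_k .
\end{align*}
These $m+2d$ polyhedra lie in $P\setminus\{p\}$, and each is given by $m+1$ inequalities. Let $F$ be the resulting sweep. It has the stated depth. We call nontrivial steps in the $C_j$ \emph{wall steps} and those in the $D_k^\pm$ \emph{inner steps}. Note that $s_j\le(1+\eta)g$ on $C_j$.

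For a step from $z$ to $z'=z+\tau v$, both points lie in the polyhedron of the push. Hence
\begin{equation}\label{eq:fejer}
\norm{z-p}^2-\norm{z'-p}^2=\tau\bigl(\ip{v}{p-z}+\ip{v}{p-z'}\bigr)\ge
\begin{cases} r\tau&\text{for a wall step,}\\ \tau^2&\text{for an inner step.}\end{cases}
\end{equation}

For $x\in P\setminus\{p\}$, one of the polyhedra contains the open ball about $x$ of radius
\begin{equation}\label{eq:Delta}
\Delta(x)=\begin{cases}\eta\, g(x)/3&\text{if }g(x)\le r/4,\\ \min\{r/8,\ \norm{x-p}/\sqrt d\}&\text{if }g(x)>r/4 .\end{cases}
\end{equation}
In the first case take $C_j$ with $s_j(x)=g(x)$, and use that $(1+\eta)s_k-s_j$ is $3$-Lipschitz and at least $\eta g(x)$ at $x$. In the second case take the $D_k^\pm$ that belongs to a coordinate of $p-x$ of largest modulus. If the steps preceding this push have total length $\ell_0$, then by Lemma \ref{lem:push} the push itself has length at least $(\Delta(x)-\ell_0)/2$. So \emph{the sweep starting at $x$ has length at least $\Delta(x)/2$}. With \eqref{eq:fejer} this proves $\norm{F(x)-p}<\norm{x-p}$.

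\emph{Step 2: convergence.} Let $x\in P$ and let $z_0,z_1,\dots$ be the vertices of its path. The distances $\norm{z_t-p}$ decrease to a limit. Suppose that this limit is positive. Every accumulation point $y\in\overline P$ of the orbit satisfies $\norm{F(y)-p}=\norm{y-p}>0$, so $y\in\partial P$. All pushes are continuous and fix such points. It follows that $g(z_t)\to0$.

From some time on there are therefore only wall steps. By \eqref{eq:fejer} their total length is finite, so $z_t$ converges to some $z\in\partial P$. If the push on $C_j$ acts nontrivially infinitely often, then $s_j(z)=0$, because $0<s_j\le(1+\eta)g$ on $C_j$. For large $t$ we can thus write $z-z_t=\sum_j\mu_j\nu_j$ with $\mu_j\ge0$, summing only over indices with $s_j(z)=0$. Then
\[
\norm{z-z_t}^2=\sum_j\mu_j\bigl(s_j(z)-s_j(z_t)\bigr)\le0 .
\]
This gives $z=z_t\in P$, a contradiction. Hence $F^k(x)\to p$.

\emph{Step 3: leaving the boundary.} Now let $\norm{x-p}\le R$ and $g(x)\ge\varepsilon$. Consider a part $z_t,\dots,z_T$ of the path without inner steps, on which $g\le H$. Let $\ell$ be its length, and put $w=z_T-z_t$ and $A=(1+\eta)H-g(z_t)$. For a step from $z$ to $z'=z+\tau\nu_j$ in this part,
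\[
\norm{z'-z_t}^2-\norm{z-z_t}^2\le2\tau\ip{\nu_j}{z'-z_t}=2\tau\bigl(s_j(z')-s_j(z_t)\bigr)\le2\tau A .
\]
So $\norm{w}^2\le2A\ell$. On the other hand, \eqref{eq:fejer} gives $r\ell\le\norm{z_t-p}^2-\norm{z_T-p}^2\le2R\norm{w}$. Together,
\begin{equation}\label{eq:window}
\norm{w}\le4\Theta A,\qquad \ell\le8\Theta^2A .
\end{equation}
We draw two conclusions.

First, let $0<\gamma\le r/8$. \emph{Once $g\ge\gamma$ at a vertex, $g\ge\gamma/2$ at all later vertices.} Indeed, suppose $g(z_T)<\gamma$ and let $t<T$ be the last index with $g(z_t)\ge\gamma$. No inner step ends in $\{g\le r/8\}$, so \eqref{eq:window} applies with $H=g(z_t)$. It gives $\norm{w}\le4\Theta\eta\,g(z_t)\le g(z_t)/2$, and hence $g(z_T)\ge\gamma/2$.

Second, let $0<\gamma\le r/16$. \emph{Once $g\ge\gamma$ at a vertex, a vertex with $g\ge2\gamma$ is reached within $O(\Theta^3)$ sweeps.} As long as $g<2\gamma$, we may use \eqref{eq:window} with $H=2\gamma$ and $A\le2\gamma$, so the length traveled is at most $16\Theta^2\gamma$. By the first conclusion and \eqref{eq:Delta}, each complete sweep in this period has length at least $\eta\gamma/12$. There are thus at most $192\Theta^2/\eta=O(\Theta^3)$ of them.

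Using the values $\gamma=2^{-i}r/8$, we find that $g\ge r/8$ at some vertex within $O(\Theta^3\log(R/\varepsilon))$ sweeps, and that $g\ge r/16$ from then on.

\emph{Step 4: contraction.} Consider a later sweep, starting at $y\neq p$. By \eqref{eq:Delta} and $\norm{y-p}\le \Theta r$,
\[
\Delta(y)\ge\Delta_0:=\min\Bigl\{\frac{\eta r}{48},\frac{\norm{y-p}}{\sqrt d}\Bigr\}\ge\norm{y-p}\,\min\Bigl\{\frac1{768\,\Theta^2},\frac1{\sqrt d}\Bigr\}.
\]
Either the wall steps of this sweep or its at most $2d$ inner steps have total length at least $\Delta_0/4$. By \eqref{eq:fejer}, the Cauchy--Schwarz inequality and $\Delta_0\le r$, the squared distance to $p$ drops by at least $\Delta_0^2/(32d)$. So it is multiplied by at most $1-c/(d(d+\Theta^4))$, with an absolute constant $c>0$. After a further $O(d(d+\Theta^4)\log(R/\varepsilon))$ sweeps the distance is at most $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:voronoi}]
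Identify the affine hull of the data isometrically with $\R^d$. Let $\iota$ be its inclusion in $\R^n$ and $\pi$ the orthogonal projection onto it. Then $P_i=\pi^{-1}(P_i')$, where $P_i'$ is the Voronoi cell in $\R^d$. This cell is defined by the signed distances to $N-1$ bisectors, each of which is at least $r$ at $p_i$. Let $F_i\in\G_d$ be given by Lemma \ref{lem:convex} for $P_i'$ and $p_i$, and put
\[
F=\iota\circ F_1\circ\dots\circ F_N\circ\pi .
\]
Since $d\le N-1$, the depth is $O(N^4)$. On $P_i$ we have $F^k=\iota\circ F_i^k\circ\pi$ for $k\geq 1$. The projection does not increase the distance to $p_i$ and preserves the distances to the bisectors. This gives stability, $P_i\subset B(p_i)$, and (b). A point outside $\bigcup_iP_i$ is mapped to a fixed point outside $\bigcup_iP_i$, so $B(p_i)=P_i$. Since $\bigcup_iP_i$ is dense, there is no other attractive point.

Now let $F$ be any autoencoder satisfying (a), and let $W_1v=0$. Then $F(p_1+tv)=F(p_1)=p_1$, so the whole line $p_1+\R v$ lies in $P_1$. This forces $v\perp p_j-p_1$ for all $j$. Hence $W_1$ has rank at least $d$.
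\end{proof}

\subsection{Discussion}

\begin{enumerate}
\item In \cite{BD}, property (P1) is contrasted with the fact that Voronoi cells can be bounded. By Theorem \ref{thm:voronoi}, this discrepancy is caused by singular weight matrices and not by the width bound. Bounded cells occur only for $d=n$, and then our network lies in $\G_n$. With fewer patterns than dimensions, hidden layers of width at most $N-1$ suffice.

\item The depth has to grow with $N$. A leaky ReLU autoencoder of width $n$ and depth $L$ has at most $Ln(n+1)$ parameters. Its attractive points are isolated fixed points. The isolated fixed points are finite in number and depend semialgebraically on the parameters. So the $N$-tuples that can be stored lie in a semialgebraic set of dimension at most $Ln(n+1)$, and almost every data set requires $L\ge N/(n+1)$. If $P_i$ has $m_i$ facets, Lemma \ref{lem:convex} gives depth $O(\sum_im_i^2(m_i+d))$, which is linear in $N$ when $d$ and the $m_i$ are bounded. We do not know the optimal exponent in general.

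\item No real analytic map can replace our network for general data. Take three non-collinear points with $\norm{p_3-p_1}\ne\norm{p_3-p_2}$, and suppose that $F$ is real analytic with $B(p_i)=P_i$. Then $F$ maps $\overline{P_1}\cap\overline{P_2}$ into itself. This set is one half of the bisector $H$ of $p_1$ and $p_2$, so analyticity gives $F(H)\subset H$. The other half of $H$ lies in $P_3$, and iterating yields $p_3\in H$, a contradiction. This applies to sigmoid and $\tanh$ networks of any width, and to the softmax update of \cite{Ram} at any finite inverse temperature.
\end{enumerate}

\section{Conclusion}

For nondegenerate autoencoders, connectedness is the only restriction on a polyhedral basin of attraction. If the attractive point is to be stable, the only restriction is that the basin be diffeomorphic to $\R^n$. Any finite disjoint family of admissible sets is realized exactly with leaky ReLU. In particular, a narrow autoencoder can implement the nearest neighbor rule without spurious attractors, at polynomial depth and minimal hidden width. These results concern what the architecture can represent. They do not say which basins are selected by training, and so they do not decide the conjecture of \cite{RBU} on trained networks. The classification of unbounded stable basins for singular weights or non-surjective activation functions is also left open here.

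\end{document}
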